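\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ls}{\lesssim}

\title{\textbf{\large Rates and Uniformity in the Control Costs for the Convergence of Simultaneous Distributed-Boundary Optimal Control Problems with a Smooth Interface}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the simultaneous control of the internal energy and the heat flux in a steady-state heat conduction problem with a Robin condition on a portion of the boundary. Gariboldi and Tarzia proved that, for fixed control costs $M_1,M_2$, the optimal solution converges to that of the Dirichlet-Neumann problem as the heat transfer coefficient $\al$ tends to infinity. We let all three parameters vary, in a smooth domain of $\mathbb R^n$ whose two boundary portions meet along a smooth interface. Let $\ell$ be the smallest of $M_1^{1/4}$, $M_2^{1/3}$ and a fixed length. If the boundary temperature is in $H^{3/2}$ and $\al\ell$ is large, the error of the state is $O(\log(\al\ell)/(\al\ell))$, with a constant independent of the parameters. The error of the flux then has an explicit boundary layer, whose order for fixed costs is $(\log\al)^{3/2}/\al$ unless its coefficient vanishes. For a constant boundary temperature we prove matching worst-case lower bounds. They are uniform in the costs, except possibly when $n\le3$, the flux has a sign constraint and $M_2^{1/3}$ is the smallest of the three lengths. Finally, for fixed data with boundary temperature in $H^{1/2}$, the convergence in the norm of the cost functional is uniform over all $M_1,M_2>0$.
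\end{abstract}

\textbf{keywords:} Simultaneous optimal control problems, mixed elliptic problems, order of convergence, small control costs, boundary layers.

\section{\large Introduction}

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma=\Gamma_1\cup\Sigma\cup\Gamma_2$. The disjoint open portions $\Gamma_1,\Gamma_2$ lie on the two sides of their common boundary $\Sigma$. We assume that $\Sigma$ is a nonempty closed $C^\infty$ submanifold of dimension $n-2$ (a finite set if $n=2$). The heat conduction problems $P$ and $P_\al$ are, respectively,
\begin{gather*}
-\Delta u=g\ \text{ in }\Omega,\qquad u|_{\Gamma_1}=b,\qquad -\partial_nu|_{\Gamma_2}=q,\\
-\Delta u=g\ \text{ in }\Omega,\qquad -\partial_nu|_{\Gamma_1}=\al(u-b),\qquad -\partial_nu|_{\Gamma_2}=q.
\end{gather*}
Here $g$ is the internal energy, $q$ the heat flux, $b\in H^{1/2}(\Gamma_1)$ a given temperature and $\al\ge1$ the heat transfer coefficient. We write
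\begin{gather*}
H=L^2(\Omega),\quad R=L^2(\Gamma_1),\quad Q=L^2(\Gamma_2),\quad V=H^1(\Omega),\quad V_0=\{v\in V:v|_{\Gamma_1}=0\},\\
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\al(u,v)=a(u,v)+\al(u,v)_R.
\end{gather*}
Norms and scalar products without a subscript are those of $H$. We regard $P$ as the case $\al=\infty$, with $a_\infty=a$, $V_\infty=V_0$, and $V_\al=V$ for finite $\al$. If $v_0\in V$ equals $b$ on $\Gamma_1$, the system state $u=u_{(\al,g,q)}$ is determined by
\begin{equation}\label{state}
u-v_0\in V_\al,\qquad a_\al(u-v_0,v)=(g,v)-(q,v)_Q-a(v_0,v),\quad\forall v\in V_\al .
\end{equation}

Given $z_d\in H$ and $M_1,M_2>0$, the optimal control problem is to minimize
\[
J_\al(g,q)=\frac12\|u_{(\al,g,q)}-z_d\|^2+\frac{M_1}2\|g\|^2+\frac{M_2}2\|q\|_Q^2
\]
over $H\times U_{ad}$, where $U_{ad}$ is either $Q_+=\{q\in Q:q\ge0\}$ or $Q$. We denote the optimal control by $(g_\al,q_\al)$, and its system and adjoint states by $u_\al$ and $p_\al$.

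Gariboldi and Tarzia (2015) proved that $(g_\al,q_\al,u_\al,p_\al)$ converges in $H\times Q\times V\times V$ as $\al\to\infty$, for fixed $M_1,M_2$ and without a rate. Bollati, Gariboldi and Tarzia (2019) found the order $1/\al$ for constant controls in a rectangle, an annulus and a spherical shell. Bollo, Gariboldi and Tarzia (2023) combined the limit with a finite element approximation. When the control is $b$, rates were given by Ben Belgacem, El Fekih and Metoui (2003) and by Casas, Mateos and Raymond (2009). For the state equation alone, estimates go back to Colli Franzone (1973). In the plane, Costabel and Dauge (1996) obtained a complete expansion, with the sharp orders $\al^{-1}\log\al$ in $H$ and $\al^{-1/2}$ in $V$; see also Gravina and Leoni (2018). The dependence of discretization errors on the control cost was studied by Gaspoz, Kreuzer, Veeser and Wollner (2019), and small control costs as a singular perturbation by Lions (1973).

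In Section 2, we recall the optimality conditions and derive bounds in terms of the lengths
\begin{equation}\label{lengths}
L=\min\{d,M_1^{1/4}\},\qquad \ell=\min\{L,M_2^{1/3}\},
\end{equation}
where $d\le1/6$ depends only on the geometry and is fixed in Section 3.

In Section 3, we isolate the singularity $k\,r^{1/2}$ of an adjoint state on $\Gamma_2$, where $r$ is the distance to $\Sigma$ and $k$ is a function on $\Sigma$. We then construct an operator which takes adjoint states of $P$ to adjoint states of $P_\al$.

In Section 4, we prove the convergence results. If $b\in H^{3/2}(\Gamma_1)$ and $\al\ell$ exceeds a geometric constant, Theorem \ref{main} gives
\begin{gather*}
\|u_\al-u_\infty\|+L^{-2}\|p_\al-p_\infty\|+M_1^{1/2}\|g_\al-g_\infty\|\le C\,\frac{\log(\al\ell)}{\al\ell},\\
\Big|M_2\|q_\al-q_\infty\|_Q-\frac{\|k^+\|_{L^2(\Sigma)}}{2\sqrt3\,\pi}\,\frac{\log^{3/2}(\al\ell)}{\al}\Big|\le C\ell^{1/2}\,\frac{\log(\al\ell)}{\al},
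\end{gather*}
with $C$ independent of $\al,M_1,M_2$, and with $k$ in place of $k^+$ if $U_{ad}=Q$. For fixed costs and $k^+\neq0$, the flux therefore converges more slowly than the internal energy. The theorem also covers $b\in H^{1/2}(\Gamma_1)$, with an additional error term.

Theorem \ref{sharp} shows, for constant $b$ and large $\al\ell$, that these orders are attained uniformly in the three parameters if $M_2\ge L^3$, or $U_{ad}=Q$, or $n\ge4$. In the remaining case we prove that the orders in $\al$ are optimal, but we do not determine the optimal dependence on $M_2$. Theorem \ref{unif} needs no relation between the parameters. It states that, for fixed $z_d$ and $b$, the convergence in the norm of the cost functional is uniform over all $M_1,M_2>0$.

To our knowledge, neither the dependence on the costs nor the boundary layer of the flux has been obtained before. The smoothness of $\Sigma$ is the price of these results, since the theorem of Gariboldi and Tarzia does not require it. The usual stability argument for the optimality system loses negative powers of $M_1$ and $M_2$. We control this loss by making the operator of Section 3 act on $\Gamma_2$, up to a small error, as multiplication by a positive function. Such a multiplication respects the constraint $q\ge0$ whatever the active set is. It is suggested by the classical ground state substitution, and it is built from the corner layer of Costabel and Dauge (1996).

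\section{\large Optimality Conditions and Bounds for the Optimal Controls}

We write $A\ls B$ or $A=O(B)$ when $|A|\le CB$ with $C$ depending only on $\Omega$ and $\Gamma_1$, and $A\asymp B$ when $A\ls B\ls A$. We fix a decomposition
\[
v_0=v_1+v_2,\qquad v_1\in V,\qquad v_2\in H^2(\Omega),\quad \partial_nv_2=0\ \text{ on }\Gamma,
\]
and put $N=\|z_d\|+\|v_1\|_V+\|v_2\|_{H^2(\Omega)}$. One can always take $v_2=0$. If $b\in H^{3/2}(\Gamma_1)$, the trace theorem allows us to choose $v_0$ with $v_1=0$.

Let $\PP x=x^+$ if $U_{ad}=Q_+$, and $\PP x=x$ if $U_{ad}=Q$. For $1\le\al\le\infty$ we define
\[
D_\al=\{p\in V_\al:\ \Delta p\in H,\ a_\al(p,v)=-(\Delta p,v)\ \ \forall v\in V_\al\},\qquad
\|p\|_L=\|\Delta p\|+L^{-2}\|p\|.
\]
By Gariboldi and Tarzia (2015), Theorems 2.1 and 2.2, or Lions (1968), the optimal control exists and is unique, and it satisfies
\begin{equation}\label{opt}
p_\al\in D_\al,\qquad -\Delta p_\al=u_\al-z_d,\qquad M_1g_\al=-p_\al,\qquad M_2q_\al=\PP p_\al|_{\Gamma_2}.
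\end{equation}
We shall often use the trace inequality
\begin{equation}\label{trace}
\|v\|_Q^2\ls\ep\|\nabla v\|^2+\ep^{-1}\|v\|^2,\qquad v\in V,\quad 0<\ep\le1.
\end{equation}

\begin{lem}\label{basic}
Let $1\le\al\le\infty$ and $p\in D_\al$.

a) We have $a_\al(p,p)\le L^2\|p\|_L^2$, $\ \|p\|_Q\ls L^{3/2}\|p\|_L$ and $\|p\|_L\ls\|\Delta p\|+M_1^{-1/2}\|p\|$.

b) For all $(g,q)\in H\times Q$,
\begin{equation}\label{transp}
(u_{(\al,g,q)}-v_0,-\Delta p)=(g,p)-(q,p)_Q-a(v_0,p).
\end{equation}

c) The optimal solution satisfies
\[
\|u_\al\|+\|p_\al\|_L+M_1^{1/2}\|g_\al\|+M_2^{1/2}\|q_\al\|_Q+\ell^{-3/2}\|\PP p_\al\|_Q\ls N.
\]
\end{lem}

\begin{proof}
(a) The first two bounds follow from $a_\al(p,p)=-(\Delta p,p)$ and (\ref{trace}). The forms $a_\al$ are uniformly coercive, so $\|p\|_V\ls\|\Delta p\|$. This gives the third bound.

(b) Take $v=p$ in (\ref{state}).

(c) By (\ref{state}), $\|u_{(\al,0,0)}-v_0\|_V\ls\|\nabla v_0\|$. Hence $J_\al(g_\al,q_\al)\le J_\al(0,0)\ls N^2$. With (\ref{opt}) and (a), this bounds the first four terms. For the last one, use $\PP p_\al=M_2q_\al$ if $\ell^3=M_2$, and (a) if $\ell=L$.
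\end{proof}

\section{\large Estimations}

Near $\Sigma$ we use coordinates $(s,t,y)$. Here $t$ is the distance to $\Gamma$, $s$ is the signed geodesic distance from the nearest point of $\Gamma$ to $\Sigma$, positive on $\Gamma_2$, and $y\in\Sigma$ is the point at which that distance is attained. We put $s+it=re^{i\theta}$. Thus $\theta=0$ on $\Gamma_2$, $\theta=\pi$ on $\Gamma_1$, and $\partial_n=-\partial_t$. Functions of $(r,y)$ have zero normal derivative on $\Gamma\setminus\Sigma$.

We fix $d\le1/6$ so that these coordinates are smooth for $r<6d$, and put $\TT=\{r<5d\}$. In $\TT$ the volume element is comparable to $r\,dr\,d\theta\,dy$, and the area element of $\Gamma_i$ is $(1+O(r))\,dr\,dy$ and is comparable to $dr\,dy$. The metric is the product metric at $r=0$, so that
\begin{equation}\label{flat}
|\Delta v-\Delta_0v|\ls r|\nabla^2v|+|\nabla v|,\qquad\Delta_0=\partial_s^2+\partial_t^2+\Delta_\Sigma .
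\end{equation}
If $n=2$, then $dy$ is the counting measure and $\Delta_\Sigma=0$. Since $\Sigma$ has codimension two, the functions vanishing near $\Sigma$ are dense in $V$ and in $V_0$.

Let $\|\cdot\|_\Sigma$ be the norm of $L^2(\Sigma)$, and let
\[
\psi=r^{1/2}\cos(\theta/2),\qquad\Lambda=(L^{-2}-\Delta_\Sigma)^{1/2}.
\]
We fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Functions supported in $\TT$ are extended by zero.

\subsection{Estimations for the problem $P$}

The next lemma is the classical decomposition along an edge, see Grisvard (1985) or Dauge (1988). We include a proof because we need the dependence on $L$.

\begin{lem}\label{dec}
Every $p\in D_\infty$ can be written, linearly in $p$, as
\[
p=K\psi+w,\qquad K=\chi(r/d)\,e^{-r\Lambda}k,\qquad k=k(p)\in H^{1/2}(\Sigma),
\]
where $w\in H^2(\Omega)$, $w|_{\Gamma_1}=0$ and $\partial_nw|_{\Gamma_2}=0$. We have
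\begin{gather}
\|\Lambda^{1/2}k\|_\Sigma+\|\nabla^2w\|+L^{-1}\|\nabla w\|+L^{-2}\|w\|\ls\|p\|_L,\label{d1}\\
\|r^{-1}\nabla w\|_{L^2(\TT)}+\|r^{-2}w\|_{L^2(\TT)}+\|r^{-3/2}w\|_{L^2(\Gamma_2\cap\TT)}\ls\|p\|_L,\label{d2}\\
\|r^{-3/2}(p-r^{1/2}k)\|_{L^2(\Gamma_2\cap\{r<d\})}\ls\|p\|_L.\label{d3}
\end{gather}
Moreover, $\|F\|\ls\|\Lambda^{1/2}k\|_\Sigma$, where
\[
F=r^{1/2}\big(|\nabla^2K|+L^{-2}|K|\big)+r^{-1/2}\big(|\nabla K|+L^{-1}|K|\big).
\]
\end{lem}

\begin{proof}
Apply the local $H^2$ estimates on balls of radius comparable to $r$, each meeting at most one of $\Gamma_1,\Gamma_2$. This gives $\|r\nabla^2p\|_{L^2(\TT)}\ls\|\Delta p\|+\|\nabla p\|$, and the same bound for $\nabla^2p$ outside $\{r<d\}$. By (\ref{flat}), $\tilde p=\chi(r/2d)p$ is the variational solution of the mixed problem for $(L^{-2}-\Delta_0)\tilde p=f$ in $\mathbb R^2_+\times\Sigma$, with $\|f\|_{L^2}\ls\|p\|_L$.

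We use the following planar result, see Grisvard (1985), Chapter 4. If $v$ is the variational solution of $(1-\Delta)v=f\in L^2(\mathbb R_+^2)$, with $v=0$ at $\theta=\pi$ and $\partial_tv=0$ at $\theta=0$, then $v=c\,e^{-r}\psi+\tilde w$ and $|c|+\|\tilde w\|_{H^2}\ls\|f\|_{L^2}$. By scaling, for the operator $\lambda^2-\Delta$ we have $v=c\,e^{-\lambda r}\psi+\tilde w$ and
\[
\lambda^{1/2}|c|+\|\nabla^2\tilde w\|_{L^2}+\lambda\|\nabla\tilde w\|_{L^2}+\lambda^2\|\tilde w\|_{L^2}\ls\|f\|_{L^2}.
\]
Expand $\tilde p$ in eigenfunctions of $\Lambda$, whose eigenvalues satisfy $\lambda\ge L^{-1}\ge1$, and sum the squares. We obtain $\tilde p=(e^{-r\Lambda}k)\psi+\tilde w$, and (\ref{d1}) holds for $w=\chi(r/d)\tilde w+(1-\chi(r/d))p$.

Each of $w$, $\partial_sw$, $\nabla_yw$ and $\partial_tw$ vanishes at $\theta=\pi$ or at $\theta=0$. The Poincar\'e and trace inequalities in $\theta$ therefore give (\ref{d2}). The bound for $F$ and (\ref{d3}) follow from the spectral theorem and (\ref{d2}), because the functions
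\[
\lambda^2e^{-2\lambda r},\qquad r^2\lambda^4e^{-2\lambda r},\qquad r^{-2}(1-e^{-\lambda r})^2
\]
have integrals over $0<r<\infty$ equal to constant multiples of $\lambda$.
\end{proof}

By (\ref{d3}), $k(p)$ does not depend on $L$. Let $S=\Gamma_2\cap\{r<\ell\}$. Taking the $L^2(S)$ norm in $r^{1/2}|\PP k|\le|\PP p|+|p-r^{1/2}k|$, we also obtain
\begin{equation}\label{kbound}
\ell\,\|\PP k(p)\|_\Sigma\ls\|\PP p\|_Q+\ell^{3/2}\|p\|_L,\qquad p\in D_\infty .
\end{equation}

\subsection{Estimations for the problem $P_\al$}

The following half-plane problem appears in Costabel and Dauge (1996) and in Gravina and Leoni (2018). We derive the bounds that we need by comparison.

\begin{lem}\label{prof}
There is a harmonic function $E\ge0$ in $\mathbb R_+^2$, smooth up to the boundary except at the origin, such that $\Psi=\psi+E$ satisfies $\partial_t\Psi=0$ at $\theta=0$ and $\partial_t\Psi=\Psi$ at $\theta=\pi$. Moreover,
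\begin{gather}
|\nabla^jE|\ls r^{-j}(1+r)^{-1/2}\log(2+r)\quad(j=0,1,2),\qquad|\nabla^jE|\ls r^{1/2-j}\quad(j=1,2),\label{E1}\\
E|_{\theta=0}=\frac{\log(1+r)}{2\pi r^{1/2}}+O\big((1+r)^{-1/2}\big).\label{E2}
\end{gather}
In particular, $\nabla E\in L^2(\mathbb R^2_+)$.
\end{lem}

\begin{proof}
The variable $\omega=\omega_1+i\omega_2=(s+it)^{1/2}$ ranges over a quadrant. The boundary conditions become $\partial_2E=0$ on $\omega_2=0$ and $\mathcal BE:=2\omega_2E-\partial_1E=1$ on $\omega_1=0$. For $\lambda\ge1$, the positive harmonic function $h_\lambda=\operatorname{Re}(\lambda+\omega)^{-1}$ satisfies the first condition, and
\[
\mathcal Bh_\lambda=\frac{2\lambda\omega_2}{\lambda^2+\omega_2^2}+\frac{\lambda^2-\omega_2^2}{(\lambda^2+\omega_2^2)^2}>\frac{\lambda\omega_2}{\lambda^2+\omega_2^2}.
\]
Put
\[
B_0=\frac1\pi\int_1^\infty h_\lambda\frac{d\lambda}\lambda=\frac1\pi\operatorname{Re}\frac{\log(1+\omega)}\omega,\qquad
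B_1=\int_1^\infty h_\lambda\frac{d\lambda}{\lambda^{3/2}}\ls\frac1{1+|\omega|}.
\]
Then $\mathcal BB_0=\frac2\pi\arctan\omega_2+O((1+\omega_2)^{-1})=1+O((1+\omega_2)^{-1})$. Also $\mathcal BB_1\gtrsim(1+\omega_2)^{-1/2}$. This follows from positivity if $\omega_2\le1$, and by integrating over $\omega_2<\lambda<2\omega_2$ otherwise. Hence $B_0+CB_1$ is a supersolution and $B_0-CB_1$ is a subsolution for large $C$.

Solve the problem on quarter discs, with the value $B_0$ on the arc. By the weak maximum principle, the solutions are nonnegative and lie between these two functions. Caccioppoli's inequality lets us pass to the limit as the radius tends to infinity. We get a solution $E\ge0$ with $|E-B_0|\le CB_1$. This proves (\ref{E2}) and the case $j=0$ of (\ref{E1}).

After even reflection in $\omega_2$, the Robin coefficient $2|\omega_2|$ is Lipschitz. Thus $E$ is of class $C^1$ in $\omega$ near the origin, and $|E-E(0)|\ls r^{1/2}$. Scaled Schauder estimates for $E-E(0)$ give (\ref{E1}) for $r\le2$. For $r\ge2$ and $\theta\le3\pi/4$, we use reflection and interior estimates.

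In the remaining sector, $\tilde E=E-\frac12|s|^{-1/2}$ satisfies $\partial_t\tilde E=\tilde E$ on the boundary and $\Delta\tilde E=-\frac38|s|^{-5/2}$. Rescale a region of size $r$ to unit size. The Robin term has the good sign in Caccioppoli's inequality for each $\partial_s^j\tilde E$, so these inequalities are uniform in $r$. The equation controls the other derivatives, and Sobolev's embedding gives (\ref{E1}).
\end{proof}

For finite $\al$ with $\al\ell\ge3$, we set
\[
\tau=\al\ell,\qquad\varphi=\frac{\log\tau}\tau,\qquad r_\al=r+\frac1\al,\qquad E_\al=\al^{-1/2}E(\al s,\al t),\qquad\Psi_\al=\psi+E_\al .
\]
In $\TT$, the function $\Psi_\al$ satisfies the homogeneous boundary conditions of $P_\al$. With $\beta=\al^{-1}r_\al^{-1/2}\log(2+\al r)$, we have
\begin{equation}\label{beta}
|\nabla^jE_\al|\ls r^{-j}\beta\quad(j\le2),\qquad\beta\ls\varphi r^{1/2}\quad(r\ge\ell),\qquad\beta\ls\ell\varphi\,r_\al^{-1/2}\quad(r\le2\ell).
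\end{equation}
We define a multiplier, which depends only on $r$, and a norm on $Q$ by
\[
m=1+\chi(r/2d)\,r^{-1/2}E_\al|_{\theta=0},\qquad\|v\|_*^2=\|v\|_Q^2+\ell\int_{\Gamma_2\cap\TT}\frac{v^2}{r_\al}.
\]
Note that $1\le m\ls(r_\al/r)^{1/2}$ in $\TT$. Next, multiply the inequality
\[
v(r,\theta,y)^2\le2v(r,\pi,y)^2+2\pi\int_0^\pi|\partial_\theta v|^2d\theta
\]
by $r_\al^{-1}\le\min\{\al,r^{-1}\}$ and integrate. This gives the Hardy inequality
\begin{equation}\label{hardy}
\int_\TT\frac{v^2}{r\,r_\al}+\int_{\Gamma_2\cap\TT}\frac{v^2}{r_\al}\ls a_\al(v,v),\qquad v\in V.
\end{equation}

\begin{thm}\label{transfer}
There is $\tau_0\ge3$, depending only on $\Omega$ and $\Gamma_1$, with the following property. If $\al\ell\ge\tau_0$, there is a linear bijection $T:D_\infty\to D_\al$ such that $\|Tp\|_L\asymp\|p\|_L$ and
\begin{equation}\label{T}
\|Tp-p\|_L+\ell^{-3/2}\|Tp-mp\|_*\ls\varphi\|p\|_L,\qquad\|\nabla(Tp-p)\|\ls\al^{-1/2}\|p\|_L.
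\end{equation}
\end{thm}

\begin{proof}
We may assume $\|p\|_L=1$. Write $p=K\psi+w$ as in Lemma \ref{dec}.

\textbf{Step 1.} We correct the regular part. Let $\mu=1+(1-\chi(r/\ell))(m-1)$. Then $\mu=1$ for $r\le\ell$, and $|\nabla^j(\mu-1)|\ls r^{-j-1/2}\beta\ls\varphi r^{-j}$ for $r\ge\ell$. By (\ref{d1}) and (\ref{d2}), $w_1=(\mu-1)w$ satisfies
\[
\|\nabla^2w_1\|+L^{-1}\|\nabla w_1\|+L^{-2}\|w_1\|\ls\varphi,\qquad\|\nabla w_1\|\ls\sup_\TT r^{1/2}\beta\ls\al^{-1/2}.
\]
Let $X$ be a smooth extension of the outer normal to $\overline\Omega$, and let $h=-X\cdot\nabla(\mu w)$. Then $h=0$ on $\Gamma_2$ and $\|\nabla h\|+L^{-1}\|h\|\ls1$. The boundary terms cancel in Green's formula, which gives
\begin{equation}\label{reg}
a_\al(\mu w+\al^{-1}h,v)=-(\Delta(\mu w),v)+\al^{-1}a(h,v),\qquad\forall v\in V.
\end{equation}

\textbf{Step 2.} We correct the singular part. Since $\Delta_0E_\al=0$, (\ref{flat}) and (\ref{beta}) give
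\begin{equation}\label{sing}
|\Delta(KE_\al)|\ls r^{-1/2}\beta F,\qquad L^{-2}|KE_\al|\ls\varphi F.
\end{equation}
We also have
\[
\|\nabla(KE_\al)\|\ls\|k\|_\Sigma\|\nabla E_\al\|_{L^2(\mathbb R_+^2)}+\|F\|\sup_\TT r^{1/2}\beta\ls\al^{-1/2}.
\]
Thus $K\Psi_\al\in V$. It is smooth and satisfies the homogeneous boundary conditions of $P_\al$ outside $\Sigma$. Hence $a_\al(K\Psi_\al,v)=-\int_\Omega\Delta(K\Psi_\al)v$ for all $v\in V$ vanishing near $\Sigma$. This extends to all $v\in V$ by density, because $\Delta(K\psi)\in H$ and because of (\ref{hardy}) and (\ref{sing}).

Adding (\ref{reg}), we find that $\hat p=K\Psi_\al+\mu w+\al^{-1}h$ satisfies $a_\al(\hat p,v)=(f-\Delta p,v)+G(v)$ on $V$, where
\[
f=-\Delta w_1-1_{\{r>\ell\}}\Delta(KE_\al),\qquad G(v)=\al^{-1}a(h,v)-\int_{\{r<\ell\}}\Delta(KE_\al)\,v .
\]
By (\ref{beta}), (\ref{hardy}), (\ref{sing}) and $\al^{-1}\le\ell\varphi$, we have $\|f\|\ls\varphi$ and $|G(v)|\ls\ell\varphi\,a_\al(v,v)^{1/2}$.

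\textbf{Step 3.} Let $\zeta\in V$ solve $a_\al(\zeta,v)+\ell^{-2}(\zeta,v)=-G(v)$ for all $v\in V$. Taking $v=\zeta$ and using (\ref{trace}) and (\ref{hardy}), we get
\[
\|\nabla\zeta\|+\ell^{-1}\|\zeta\|+\ell^{-1/2}\|\zeta\|_*\ls\ell\varphi\ls\al^{-1/2}.
\]
Define $Tp=\hat p+\zeta$. Then $Tp\in D_\al$, and
\[
Tp-p=KE_\al+w_1+\al^{-1}h+\zeta,\qquad-\Delta(Tp-p)=f-\ell^{-2}\zeta .
\]
The two bounds for $Tp-p$ in (\ref{T}) follow.

On $\Gamma_2$ we have $K\Psi_\al=mK\psi$ and $h=0$, so that $Tp-mp=\zeta-\chi(r/\ell)(m-1)w$. For $r\le2\ell$,
\[
(1+\ell/r_\al)^{1/2}(m-1)\ls\ell^{3/2}\varphi\,r^{-3/2}.
\]
Thus (\ref{d2}) gives the bound for $\|Tp-mp\|_*$.

Finally, $A_\al=L^{-2}-\Delta$ is a bijection from $D_\al$ onto $H$, and $\|A_\al v\|\le\|v\|_L\le\sqrt2\|A_\al v\|$ on $D_\al$, also for $\al=\infty$. By (\ref{T}), $A_\al TA_\infty^{-1}$ differs from the identity of $H$ by $O(\varphi)$ in norm. We choose $\tau_0$ so that this difference is at most $1/2$.
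\end{proof}

When $M_2$ is arbitrarily small, we need an approximation which preserves the sign on $\Gamma_2$ exactly.

\begin{lem}\label{rec}
Let $p\in D_\infty$ satisfy $p\ge0$ on $\Gamma_2$ (respectively, $p=0$ on $\Gamma_2$). Then there are $p^\al\in D_\al$ with the same property such that $\Delta p^\al\to\Delta p$ in $H$ as $\al\to\infty$.
\end{lem}

\begin{proof}
Use Lemma \ref{dec} with $L=d$. By (\ref{d3}), $k\ge0$ (respectively, $k=0$). The smooth function $k_\ep=e^{-\ep\Lambda}k$ has the same property, since $e^{-\ep\Lambda}$ is subordinate to the heat semigroup. For $\ep<d/2$, put
\[
w_\ep=(1-\chi(r/\ep))p,\qquad \tilde p_\ep=\chi(r/\ep)k_\ep\psi+w_\ep .
\]
Then $\tilde p_\ep-p=A\psi-\chi(r/\ep)w$, where $A=\chi(r/\ep)(k_\ep-K)$. By (\ref{d1}) and (\ref{d2}), $\Delta(\chi(r/\ep)w)\to0$ in $H$ as $\ep\to0$. Next,
\[
|\Delta(A\psi)|\ls r^{1/2}|\nabla^2A|+r^{-1/2}(|\nabla A|+|A|).
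\]
For $r\le2\ep$ and $j=1,2$, the spectral theorem gives
\[
\|k_\ep-K(r,\cdot)\|_\Sigma+\ep^j\|\Lambda^jk_\ep\|_\Sigma\ls\ep^{1/2}\|\Lambda^{1/2}k\|_\Sigma .
\]
With the bound for $F$, this yields $\|\Delta(A\psi)\|\ls\|\Lambda^{1/2}k\|_\Sigma$ uniformly in $\ep$. If $k$ is a finite sum of eigenfunctions, then $|\Delta(A\psi)|\le C_kr^{-1/2}1_{\{r<2\ep\}}$, which tends to zero in $H$. By density, $\Delta\tilde p_\ep\to\Delta p$ in all cases.

Now fix $\ep$. We have $w_\ep\in H^2(\Omega)$, and $\partial_nw_\ep\in H^{1/2}(\Gamma)$ has compact support in $\Gamma_1$. By the trace theorem there is $w'$, arbitrarily close to $w_\ep$ in $H^2(\Omega)$, with $w'=w_\ep$ on $\Gamma$ and $\partial_nw'\in C_c^\infty(\Gamma_1)$. There is also $h\in H^2(\Omega)$ with $h=-\partial_nw'$ and $\partial_nh=0$ on $\Gamma$. Consider
\[
\chi(r/\ep)k_\ep\Psi_\al+w'+\al^{-1}h .
\]
By (\ref{flat}) and (\ref{E1}), $\Delta(\chi(r/\ep)k_\ep E_\al)$ is bounded by $C_\ep r^{-1/2}$ and tends to zero pointwise, hence in $H$. The displayed function therefore belongs to $D_\al$, has the required property on $\Gamma_2$, and its Laplacian tends to $\Delta(\tilde p_\ep+w'-w_\ep)$. A diagonal choice completes the proof.
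\end{proof}

\section{\large Convergence when $\al\rightarrow+\infty$}

\begin{thm}\label{main}
Let $M_1,M_2>0$ and $\tau=\al\ell\ge\tau_0$. Put $k=k(p_\infty)$ and
\[
\delta=\frac{\log\tau}{\tau}\,N+\al^{-1/2}\|\nabla v_1\|.
\]

i) The system states, adjoint states and distributed controls satisfy
\begin{gather*}
\|u_\al-u_\infty\|+L^{-2}\|p_\al-p_\infty\|+M_1^{1/2}\|g_\al-g_\infty\|\ls\delta,\\
\|p_\al-p_\infty\|_V\ls\delta+\al^{-1/2}N.
\end{gather*}

ii) We have $\|\PP k\|_\Sigma\ls\ell^{1/2}N$, and the boundary controls satisfy
\begin{gather}
\Big\|M_2(q_\al-q_\infty)-1_S\,\frac{\log(1+\al r)}{2\pi\al\,r^{1/2}}\,\PP k\Big\|_Q\ls\ell^{3/2}\delta,\label{layer}\\
M_2\|q_\al-q_\infty\|_Q=\frac{\|\PP k\|_\Sigma}{2\sqrt3\,\pi}\,\frac{\log^{3/2}\tau}\al+O(\ell^{3/2}\delta).\label{flux}
\end{gather}

iii) The optimal values satisfy $|J_\al(g_\al,q_\al)-J_\infty(g_\infty,q_\infty)|\ls N\delta$.
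\end{thm}

\begin{proof}
We omit the subscript $\infty$ from $g,q,u,p$. Let $\xi=p_\al-Tp\in D_\al$ and $\eta=T^{-1}\xi$. The proof has four steps.

\textbf{Step 1.} We begin with a duality argument of Aubin-Nitsche type. Subtract (\ref{transp}) for $u$ and $\eta$ from (\ref{transp}) for $u_\al$ and $\xi$. The result is
\begin{multline}\label{dual}
(u_\al-u,-\Delta\xi)-(g_\al-g,\xi)+(q_\al-q/m,\xi)_Q\\
=(u-v_0,\Delta(\xi-\eta))+(g,\xi-\eta)-(q/m,\xi-m\eta)_Q-a(v_0,\xi-\eta).
\end{multline}
By Lemma \ref{basic}, $\|g\|\ls L^{-2}N$ and $\|q\|_Q\ls\ell^{-3/2}N$. Also $a(v_2,\xi-\eta)=-(\Delta v_2,\xi-\eta)$. Hence (\ref{T}), applied to $\eta$, shows that the right-hand side is $O(\delta\|\xi\|_L)$. On the left we insert
\[
u_\al-u=-\Delta\xi-\Delta(Tp-p),\qquad M_1(g-g_\al)=\xi+(Tp-p).
\]
Using (\ref{T}) for $p$ and $M_1^{-1}\le L^{-4}$, we obtain
\begin{equation}\label{energy}
\|\Delta\xi\|^2+M_1^{-1}\|\xi\|^2+(q_\al-q/m,\xi)_Q=O(\delta\|\xi\|_L).
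\end{equation}

\textbf{Step 2.} We bound the boundary term from below. On $\Gamma_2$, put
\[
Y=p_\al-mp,\qquad Z=\PP p_\al-\PP(mp),\qquad\rho=(m-m^{-1})\PP p,\qquad\sigma=Tp-mp .
\]
Then $\xi=Y-\sigma$ and $\|\sigma\|_*\ls\ell^{3/2}\varphi N$. Since $\PP(mp)=m\PP p$, we have $M_2(q_\al-q/m)=Z+\rho$. The function $\PP$ is nondecreasing and $1$-Lipschitz, so $|Z|\le|Y|$ and $(Y-Z)Z\ge0$. Thus
\[
W:=Z^2+m^{-2}(Y-Z)Z\ge\max\{Z^2,\,m^{-2}|YZ|\}.
\]
We claim that $Y(Z+\rho)\ge W+Z\rho$. This is clear where $Y=Z$ or $\rho=0$. At any other point we have $U_{ad}=Q_+$ and $p_\al<0<p$. There $Z=-mp$ and $Z+\rho=m^{-2}Z$, so equality holds. With $I=\int_{\Gamma_2}W$, it follows that
\begin{equation}\label{lower}
M_2(q_\al-q/m,\xi)_Q\ge I-\|\sigma\|_QI^{1/2}-\int_{\Gamma_2}|\rho|\,(|Z|+|\sigma|).
\end{equation}

On $S$ we have $m-1=r^{-1/2}E_\al\ls\ell^{3/2}\varphi r^{-3/2}$, and on $\Gamma_2\setminus S$ we have $m-1\ls\varphi$. Hence (\ref{d3}) and Lemma \ref{basic}(c) give
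\begin{equation}\label{mp}
\|(m-1)\PP p-1_SE_\al\PP k\|_Q\ls\ell^{3/2}\varphi N .
\end{equation}
By (\ref{kbound}), $\|\PP k\|_\Sigma\ls\ell^{1/2}N$. Since $|\rho|\le2(m-1)|\PP p|$, (\ref{beta}) and (\ref{mp}) yield, for all $v\in Q$,
\begin{equation}\label{rho}
\int_{\Gamma_2}|\rho v|\ls\ell^{3/2}\varphi N\big(\Theta(v)+\|v\|_Q\big),\qquad\Theta(v)=\Big\|\int_0^\ell r_\al^{-1/2}|v|\,dr\Big\|_\Sigma .
\end{equation}
The Cauchy-Schwarz inequality gives $\Theta(v)\ls\|1_Sv\|_*$, which is enough for $v=\sigma$.

\textbf{Step 3.} For $v=Z$, we prove that
\begin{equation}\label{theta}
\Theta(Z)\ls I^{1/2}+\ell^{3/2}(\|\xi\|_L+\varphi N).
\end{equation}
Let $\kappa=k(\eta)$. On $S$ we write $Y=mr^{1/2}\kappa+Y_1$, where
\[
Y_1=m(\eta-r^{1/2}\kappa)+(T\eta-m\eta)+\sigma .
\]
On $S$ we also have $m^2(1+\ell/r_\al)\ls\ell/r\le\ell^3r^{-3}$. So (\ref{d3}) and (\ref{T}) give $\|1_SY_1\|_*\ls\ell^{3/2}(\|\xi\|_L+\varphi N)$.

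Fix $y\in\Sigma$ and divide $0<r<\ell$ into three sets.

On the set where $2|Y_1|\ge mr^{1/2}|\kappa|$, we have $|Z|\le3|Y_1|$. Its contribution to $\Theta(Z)$ is at most $3\Theta(Y_1)\ls\|1_SY_1\|_*$.

On the part of its complement where $r<1/\al$, the integral of $r_\al^{-1/2}|Z|$ is at most $(\int_0^\ell W\,dr)^{1/2}$, by the Cauchy-Schwarz inequality.

On the remaining set we have $\kappa\neq0$, $m\asymp1$ and $|Y|\asymp r^{1/2}|\kappa|$. From $|Z|\le|Y|$ and $|YZ|\ls W$ we deduce that
\[
r^{-1/2}|Z|\ls\min\Big\{|\kappa|,\ \frac W{r|\kappa|}\Big\}.
\]
Use the first bound for $r<\ep$ and the second for $r\ge\ep$. For every $\ep>0$, the integral over this set is then $\ls\ep|\kappa|+(\ep|\kappa|)^{-1}\int_0^\ell W\,dr$. The infimum over $\ep$ is $2(\int_0^\ell W\,dr)^{1/2}$.

Taking the norm in $L^2(\Sigma)$ proves (\ref{theta}).

\textbf{Step 4.} We combine (\ref{energy}), (\ref{lower}), (\ref{rho}), (\ref{theta}) and Lemma \ref{basic}(a):
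\[
\|\xi\|_L^2+\frac I{M_2}\ls\delta\|\xi\|_L+\frac{\ell^{3/2}\varphi N}{M_2}\Big(I^{1/2}+\ell^{3/2}\|\xi\|_L+\ell^{3/2}\varphi N\Big).
\]
Since $\ell^3\le M_2$ and $\varphi N\le\delta$, Young's inequality gives $\|\xi\|_L^2+I/M_2\ls\delta^2$. Now (i) follows from $p_\al-p=\xi+(Tp-p)$, (\ref{T}), (\ref{opt}) and Lemma \ref{basic}(a).

Next, $\|Z\|_Q\ls\ell^{3/2}\delta$. If $\ell^3=M_2$, this follows from $\|Z\|_Q^2\le I$. If $\ell=L$, it follows from $|Z|\le|\xi|+|\sigma|$ and Lemma \ref{basic}(a). As $M_2(q_\al-q)=Z+(m-1)\PP p$, (\ref{mp}) gives
\[
\|M_2(q_\al-q)-1_SE_\al\PP k\|_Q\ls\ell^{3/2}\delta .
\]
By (\ref{E2}), $E_\al$ differs on $S$ from $(2\pi\al)^{-1}r^{-1/2}\log(1+\al r)$ by $O(\al^{-1}r_\al^{-1/2})$. The $L^2(0,\ell)$ norm of this difference is $O(\ell\varphi)$, so (\ref{layer}) holds. Then (\ref{flux}) follows from
\[
\int_0^\ell\log^2(1+\al r)\,(1+O(r))\,\frac{dr}r=\frac13\log^3\tau+O(\log^2\tau).
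\]

For (iii), let $u_\al^0=u_{(\al,0,0)}$. Since $U_{ad}$ is a cone, the derivative of $J_\al(\lambda g_\al,\lambda q_\al)$ vanishes at $\lambda=1$. This gives
\[
2J_\al(g_\al,q_\al)=(u_\al-z_d,u_\al^0-z_d),
\]
also for $\al=\infty$. By (i), it remains to show that $\|u_\al^0-u_\infty^0\|\ls\delta$. These states do not depend on the costs, so we may use the operator $T$ for $L=\ell=d$, which does not increase $\varphi$. The identity (\ref{dual}) holds for these states, with zero controls and any $\xi\in D_\al$. It gives $|(u_\al^0-u_\infty^0,\Delta\xi)|\ls\delta\|\Delta\xi\|$, and $\Delta$ maps $D_\al$ onto $H$.
\end{proof}

For fixed costs, we recover the convergence theorem of Gariboldi and Tarzia (2015) in our geometry, together with rates.

\begin{cor}
Fix $M_1,M_2,z_d$ and $b$, and let $C$ denote constants independent of $\al$.

i) If $b\in H^{1/2}(\Gamma_1)$, then $u_\al\to u_\infty$ in $V$ and, for large $\al$,
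\[
\|g_\al-g_\infty\|+\|q_\al-q_\infty\|_Q+\|u_\al-u_\infty\|+\|p_\al-p_\infty\|_V\le C\al^{-1/2}.
\]

ii) If $b\in H^{3/2}(\Gamma_1)$, then, for large $\al$,
\[
\|u_\al-u_\infty\|_V\le C\al^{-1/2},\qquad\|g_\al-g_\infty\|+\|u_\al-u_\infty\|\le C\,\frac{\log\al}\al,
\]
and
\[
\lim_{\al\to\infty}\frac\al{\log^{3/2}\al}\|q_\al-q_\infty\|_Q=\frac{\|\PP k(p_\infty)\|_\Sigma}{2\sqrt3\,\pi M_2}.
\]
\end{cor}

\begin{proof}
Only the statements about $u_\al$ in $V$ are not contained in Theorem \ref{main}. Let $\tilde u_\al=u_{(\al,g_\infty,q_\infty)}$. By (\ref{state}) and the bounds for the controls, $\|u_\al-\tilde u_\al\|_V\le C\al^{-1/2}$.

The extension of $q_\infty$ by zero is the trace of $\PP p_\infty/M_2\in V_0$. So there is $v_3\in H^2(\Omega)$ with $v_3=0$ and $\partial_nv_3=-q_\infty$ on $\Gamma$. If $v_1=0$, then $f_\al=\tilde u_\al-v_2-v_3$ belongs to $D_\al$ for $1\le\al\le\infty$, and $\Delta f_\al=\Delta f_\infty$. Therefore $\|f_\al-Tf_\infty\|_V\ls\|\Delta(f_\infty-Tf_\infty)\|$, and (\ref{T}) gives $\|\tilde u_\al-u_\infty\|_V\le C\al^{-1/2}$.

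In general, by linearity, $v_1$ adds a term $O(\|\nabla v_1\|)$ to this bound. This term can be made arbitrarily small, since the domain of the Neumann Laplacian is dense in $V$.
\end{proof}

We now show that the orders in Theorem \ref{main} are attained.

\begin{thm}\label{sharp}
Let $b$ be constant, and assume that $M_2\ge L^3$, or $U_{ad}=Q$, or $n\ge4$. There is $\tau_1$, depending only on $\Omega$ and $\Gamma_1$, such that for $\tau=\al\ell\ge\tau_1$,
\begin{gather}
\sup_{\|z_d-b\|\le1}\big(\|u_\al-u_\infty\|+L^{-2}\|p_\al-p_\infty\|\big)\asymp\frac{\log\tau}\tau,\label{s1}\\
\sup_{\|z_d-b\|\le1}\|q_\al-q_\infty\|_Q\asymp\frac{\ell^{3/2}}{M_2}\,\frac{\log^{3/2}\tau}\tau.\label{s2}
\end{gather}
If none of the three assumptions holds, the same is true with $\tau_1$ and the constants of the lower bounds depending also on $L/\ell$.
\end{thm}

\begin{proof}
Subtracting $b$ from the states and from $z_d$, we may take $v_1=v_2=0$. The upper bounds are then given by Theorem \ref{main}. The optimal solutions are positively homogeneous in $z_d$, so it is enough to find a suitable target with $\|z_d\|\ls1$.

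\textbf{Step 1.} Let $\ep=\vartheta\ell$, with $\vartheta\in(0,1)$ to be fixed. If $n\le3$, let $k_0=\ep^{1/2}$ on $\Sigma$. If $n\ge4$, let $k_0=\ep^{(3-n)/2}\chi(|y-y_0|/\ep)$ for a point $y_0\in\Sigma$. Put $p_0=k_0\chi(r/\ep)\psi$. By (\ref{flat}), $|\Delta p_0|\ls\ep^{-1}r^{-1/2}\max k_0$ on the support of $p_0$. Hence $p_0\in D_\infty$, $k(p_0)=k_0$, and
\[
\|k_0\|_\Sigma\asymp\ep^{1/2},\qquad\|\Delta p_0\|\ls1,\qquad\|p_0\|\ls\ep^2,\qquad\|p_0\|_Q\ls\ep^{3/2}.
\]
Take $z_d=\Delta p_0$, and omit the subscript $\infty$. Then $-\Delta(p-p_0)=u$. Applying (\ref{transp}) to $p-p_0$ and using (\ref{opt}), we get
\[
\|u\|^2+M_1\|g\|^2+M_2\|q\|_Q^2=(q,p_0)_Q-(g,p_0).
\]
By the Cauchy-Schwarz inequality, this quantity is at most $\|p_0\|^2/M_1+\|p_0\|_Q^2/M_2\ls\vartheta^3$. Lemmas \ref{basic}(a) and \ref{dec} now give
\[
\|\Lambda^{1/2}(k-k_0)\|_\Sigma\ls\|p-p_0\|_L\ls\vartheta^{3/2}.
\]
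We claim that
\begin{equation}\label{kk}
\|k-k_0\|_{L^2(\operatorname{supp}k_0)}\ls\ell^{1/2}\vartheta^{3/2}.
\end{equation}
Since $\Lambda\ge L^{-1}$, this always holds with the additional factor $(L/\ell)^{1/2}$. That settles the case $M_2\ge L^3$, and it suffices for the last assertion of the theorem. If $U_{ad}=Q$ and $\ell^3=M_2$, then $\|p-p_0\|_Q\le M_2\|q\|_Q+\|p_0\|_Q\ls\ell^{3/2}\vartheta^{3/2}$, and we apply (\ref{kbound}) to $p-p_0$. If $n\ge4$, we use the embedding $H^{1/2}(\Sigma)\subset L^{2(n-2)/(n-3)}(\Sigma)$. H\"older's inequality on $\operatorname{supp}k_0$ then gives the factor $\ep^{1/2}\le\ell^{1/2}$.

As $k_0\ge0$ and $\PP k\ge k$, (\ref{kk}) implies $\int_\Sigma k_0\PP k\ge c\vartheta\ell-C\vartheta^2\ell$ with $c>0$. We fix $\vartheta$ so small that $\int_\Sigma k_0\PP k\gtrsim\ell$. Then $\|\PP k\|_\Sigma\gtrsim\ell^{1/2}$, and (\ref{flux}) proves (\ref{s2}) for large $\tau$.

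\textbf{Step 2.} For $0<\gamma<1/8$, consider the smooth function
\[
\zeta=k_0(y)\,r^{-1/2}\big(\chi(2r/\ell)-\chi(r/\gamma\ell)\big)\chi(\theta).
\]
It vanishes near $\overline\Gamma_1$, has zero normal derivative, and satisfies $\|\zeta\|_Q\ls\ell^{1/2}\log^{1/2}(1/\gamma)$. If $\tau\ge\gamma^{-2}$, then $\log(1+\al r)\ge\frac12\log\tau$ on its support. So (\ref{layer}) gives
\[
M_2(q_\al-q,\zeta)_Q\ge\ell^2\varphi\big(c\log(1/\gamma)-C\log^{1/2}(1/\gamma)\big).
\]
We fix $\gamma$ so that the right-hand side is at least $\ell^2\varphi$. The quantity in (\ref{s1}) is $\|p_\al-p\|_L$, so it remains to prove that
\begin{equation}\label{last}
M_2(q_\al-q,\zeta)_Q\ls\ell^2\|p_\al-p\|_L .
\end{equation}

Suppose first that $\ell^3=M_2$. By (\ref{state}),
\[
(q_\al-q,\zeta)_Q=(g_\al-g,\zeta)+(u_\al-u,\Delta\zeta).
\]
Here $\|\zeta\|\ls\ell$, $\|\Delta\zeta\|\ls\ell^{-1}$ and $\|g_\al-g\|\le\ell^{-2}\|p_\al-p\|_L$, which proves (\ref{last}).

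Suppose next that $\ell=L$. Take a bounded cutoff $\tilde\chi$ which equals $1$ on $\operatorname{supp}\zeta$, vanishes on $\Gamma_1$ and satisfies $|\nabla\tilde\chi|\ls\ell^{-1}$. Testing the two adjoint equations with $\tilde\chi^2(p_\al-p)$ gives $\|\nabla(\tilde\chi(p_\al-p))\|\ls\ell\|p_\al-p\|_L$. By (\ref{trace}), $\|\tilde\chi(p_\al-p)\|_Q\ls\ell^{3/2}\|p_\al-p\|_L$. Since $M_2|q_\al-q|\le|p_\al-p|$, we again obtain (\ref{last}).
\end{proof}

By (\ref{s1}), applied with $\al\ell=\tau_1$ and $M_1^{1/4}=M_2^{1/3}\to0$, the convergence cannot be uniform in the costs and in bounded targets at the same time. For fixed data, it is uniform in the costs.

\begin{thm}\label{unif}
For every $z_d\in H$ and $b\in H^{1/2}(\Gamma_1)$,
\[
\lim_{\al\to\infty}\ \sup_{M_1,M_2>0}\Big(\|u_\al-u_\infty\|^2+M_1\|g_\al-g_\infty\|^2+M_2\|q_\al-q_\infty\|_Q^2\Big)=0 .
\]
\end{thm}

\begin{proof}
It suffices to consider a sequence along which $\al\to\infty$ and $M_i\to M_i^*\in[0,\infty]$. If both limits are positive, then $\ell$ is bounded below and Theorem \ref{main} applies.

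Otherwise we follow the usual scheme of $\Gamma$-convergence. Let $J^*$ be the functional $J_\infty$ with costs $M_1^*,M_2^*$, where $\infty\cdot0=0$, and let $j^*$ be its infimum on $H\times U_{ad}$. We use Lemma 4.1 of Gariboldi and Tarzia (2015), which states that $u_{(\al,g,q)}\to u_{(\infty,g,q)}$ in $V$ for fixed $(g,q)$.

\textbf{Step 1.} We prove that, along the sequence,
\begin{equation}\label{liminf}
\liminf J_\al(g_\al,q_\al)\ge j^*,\qquad\liminf J_\infty(g_\infty,q_\infty)\ge j^*.
\end{equation}
If $M_1^*=0$, then $j^*=0$, because the states $u_{(\infty,g,0)}$ are dense in $H$.

Let $M_2^*=0<M_1^*$. Pass to a subsequence which realizes the first lower limit and along which $u_\al\rightharpoonup u^*$ and $g_\al\rightharpoonup g^*$ in $H$. The operators $g\mapsto u_{(\al,g,0)}-u_{(\al,0,0)}$ are self-adjoint in $H$ and converge strongly. Hence $u_{(\al,g_\al,0)}\rightharpoonup u_{(\infty,g^*,0)}$.

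Consider the convex cone $\mathcal C=\{u_{(\infty,0,q)}-u_{(\infty,0,0)}:q\in U_{ad}\}$. By (\ref{transp}), its polar cone in $H$ consists of the functions $-\Delta p$, $p\in D_\infty$, with $p\ge0$ on $\Gamma_2$ if $U_{ad}=Q_+$, and $p=0$ on $\Gamma_2$ if $U_{ad}=Q$. For such a $p$, take $p^\al$ from Lemma \ref{rec}. Then
\[
(u_\al-u_{(\al,g_\al,0)},-\Delta p^\al)=-(q_\al,p^\al)_Q\le0 .
\]
In the limit, $(u^*-u_{(\infty,g^*,0)},-\Delta p)\le0$. By the bipolar theorem, $u^*-u_{(\infty,g^*,0)}$ lies in the closure of $\mathcal C$. Since $M_2^*=0$, this and weak lower semicontinuity give
\[
j^*\le\frac12\|u^*-z_d\|^2+\frac{M_1^*}2\|g^*\|^2\le\liminf J_\al(g_\al,q_\al).
\]
The second inequality in (\ref{liminf}) is proved in the same way, with $p$ in place of $p^\al$.

\textbf{Step 2.} Given $\ep>0$, fix $(g,q)\in H\times U_{ad}$ with $J^*(g,q)<j^*+\ep$. Both $J_\al(g,q)$ and $J_\infty(g,q)$ tend to $J^*(g,q)$ along the sequence. Expanding the quadratic functional $J_\al$ at its minimizer, we have
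\[
\|u_{(\al,g,q)}-u_\al\|^2+M_1\|g-g_\al\|^2+M_2\|q-q_\al\|_Q^2\le2\big(J_\al(g,q)-J_\al(g_\al,q_\al)\big).
\]
By (\ref{liminf}), the upper limit of the right-hand side is at most $2\ep$. The same holds with $\infty$ in place of $\al$. By the triangle inequality, the upper limit of the error in the statement, along the sequence, is at most $8\ep$. As $\ep$ is arbitrary, the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BEM} BEN BELGACEM, F., EL FEKIH, H. and METOUI, H. (2003) Singular perturbation for the Dirichlet boundary control of elliptic problems. ESAIM: M2AN \textbf{37}, 833-850.
\bibitem{BGT} BOLLATI, J., GARIBOLDI, C.M. and TARZIA, D.A. (2019) Explicit solutions for distributed, boundary and distributed-boundary elliptic optimal control problems. arXiv:1902.09261.
\bibitem{BoGT} BOLLO, C.M., GARIBOLDI, C.M. and TARZIA, D.A. (2023) Numerical analysis of a family of simultaneous distributed-boundary mixed elliptic optimal control problems and their asymptotic behaviour through a commutative diagram and error estimates. arXiv:2303.16600.
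\bibitem{CMR} CASAS, E., MATEOS, M. and RAYMOND, J.P. (2009) Penalization of Dirichlet optimal control problems. ESAIM: COCV \textbf{15}, 782-809.
\bibitem{CF} COLLI FRANZONE, P. (1973) Approssimazione mediante il metodo di penalizzazione di problemi misti di Dirichlet-Neumann per operatori lineari ellittici del secondo ordine. Boll. Un. Mat. Ital. (4) \textbf{7}, 229-250.
\bibitem{CD} COSTABEL, M. and DAUGE, M. (1996) A singularly perturbed mixed boundary value problem. Comm. Partial Differential Equations \textbf{21}, 1919-1949.
\bibitem{Da} DAUGE, M. (1988) Elliptic Boundary Value Problems on Corner Domains. Lecture Notes in Math. \textbf{1341}, Springer, Berlin.
\bibitem{GT} GARIBOLDI, C.M. and TARZIA, D.A. (2015) Existence, uniqueness and convergence of simultaneous distributed-boundary optimal control problems. arXiv:1505.04154.
\bibitem{GKVW} GASPOZ, F., KREUZER, C., VEESER, A. and WOLLNER, W. (2019) Quasi-best approximation in optimization with PDE constraints. arXiv:1904.07049.
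\bibitem{GL} GRAVINA, G. and LEONI, G. (2018) Higher order Gamma-limits for singularly perturbed Dirichlet-Neumann problems. arXiv:1810.02306.
\bibitem{Gr} GRISVARD, P. (1985) Elliptic Problems in Nonsmooth Domains. Pitman, Boston.
\bibitem{Li} LIONS, J.L. (1968) Contr\^ole optimal de syst\`emes gouvern\'es par des \'equations aux d\'eriv\'ees partielles. Dunod, Paris.
\bibitem{Li2} LIONS, J.L. (1973) Perturbations singuli\`eres dans les probl\`emes aux limites et en contr\^ole optimal. Lecture Notes in Math. \textbf{323}, Springer, Berlin.
\end{thebibliography}
\end{document}
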